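# EXACT AVERAGING BY LINEARLY MANY THREE-VARIABLE ROW PROJECTIONS: THE OPTIMAL ORDER IN THE AVERAGING LEMMA OF CARP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof of Gordon and Gordon's CARP algorithm rests on an averaging lemma: $m$ variables can be replaced by their mean through $m-1$ Kaczmarz row projections. The equations of that lemma have about $m^2/2$ nonzero coefficients. Earlier results show that order $m\log m$ nonzeros are unavoidable if the number of equations is minimal, or if every equation has two variables. We prove that the mean can nevertheless be obtained exactly by $O(m)$ orthogonal row projections, each involving at most three variables. The projections do not depend on the data and use no additional variables. We also determine the full trade-off up to absolute constants: with at most $m-1+r$ projections, the least number of nonzeros is $\Theta\big(m\log(2+m/(r+1))\big)$. The lower bound allows arbitrary relaxation parameters in $(0,2)$. It follows that, for every partition into blocks, a CARP iteration with one inner sweep is a Kaczmarz sweep on a system with only a constant factor more nonzeros than the original one. The constants in the construction are large, and the results are structural rather than computational.

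**Key words.** averaging lemma, component-averaging, expanders, finite-time consensus, Kaczmarz's algorithm, lower bounds, row projections, superspace

**AMS subject classifications.** 15A23, 65F10, 65F50, 68Q17

## 1. Introduction.

Row projection methods suit large sparse systems because each step touches only the variables of one equation. Kaczmarz's algorithm (KACZ) [8] performs these steps one after another. The CARP algorithm of Gordon and Gordon [5] performs them on several blocks of equations at once, and then averages the values that the blocks have produced for each shared variable.

The main theoretical discovery of [5] is that CARP is itself an instance of KACZ. Each block is given private copies of its variables, which produces a *superspace*. The *averaging lemma* [5, Lem. 1] then shows that $m$ copies are averaged by projecting onto the hyperplanes

$$-y_1-\cdots-y_k+ky_{k+1}=0,\qquad k=m-1,\dots,1. \tag{1}$$

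This reduction does not preserve sparsity. The equations (1) have $(m-1)(m+2)/2$ nonzeros, so one widely shared variable can make the superspace system quadratically larger than the given system.

In this paper we determine how far the lemma can be improved. A binary tree reduces the number of nonzeros to about $m\log_2m$, and there are good reasons to expect this order to be optimal. It is optimal for $m-1$ equations [2]. It is optimal for any number of two-variable equations [7, 14]. It is also a lower bound for any scheme of nonnegative doubly stochastic steps on boundedly many variables.

Our main result, Theorem 1, shows that the expectation is false. For every $m$, the averaging matrix is exactly a product of $O(m)$ orthogonal projections onto hyperplanes with at most three nonzero coefficients. Neither the order $m$ nor the number three can be reduced. In the language of distributed averaging, $m$ agents that store one number each can all reach their exact mean in $O(m)$ meetings of at most three agents. Each meeting applies a symmetric linear rule that preserves the sum and never increases the variance.

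Theorem 2 gives the cost of this sparsity in extra equations. If $r$ projections are allowed beyond the necessary $m-1$, then the least number of nonzeros has order $m\log(2+m/(r+1))$. Thus $O(m)$ nonzeros are attainable if and only if the allowed surplus is at least proportional to $m$.

Section 2 describes the closest earlier results. Section 3 contains the construction and the lower bound. Section 4 applies them to CARP, and section 5 lists some open questions.

## 2. Relation to previous work.

The interpretation of averaging as a projection onto a diagonal subspace goes back to Pierra [12]. The averaging lemma splits this projection into row projections. Kuo and Wu [9] characterized the matrices that are products of orthogonal projections, with no sparsity requirement.

When exactly $m-1$ projections are used, their normals form an orthonormal basis of the zero-sum vectors; see (6) below. Cheon and Shader [2] proved that the least number of nonzeros in an $m\times m$ orthogonal matrix with a full column is $(\lfloor\log_2m\rfloor+3)m-2^{\lfloor\log_2m\rfloor+1}$, attained by matrices of Haar type. The case $r=0$ of Theorem 2 is therefore known. For $r>0$ the normals need not be orthogonal, and a different argument is needed.

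The two-variable case has been studied under other names. Shi, Li, Johansson, and Johansson [14] proved that pairwise averaging reaches the exact mean for all data only when $m$ is a power of two, and that the minimum number of steps is then $\frac12m\log_2m$. Janzer, Johnson, and Leader [7, Thm. 1.4] allowed steps $(u,v)\mapsto(tu+(1-t)v,\,(1-t)u+tv)$ with $0\le t\le1$. They showed that the minimum then lies between $\frac12m\log_2m$ and $\frac12m\log_2m+2m$. Finite-time averaging within larger groups was studied in [10]. Those averaging steps have nonnegative weights, so for bounded group size they also require order $m\log m$ steps (see section 4.2). We know of no earlier construction with $o(m\log m)$ nonzeros in the setting of this paper.

Several of our tools come from other subjects. Turning a vector by many nearby projections is classical; see, e.g., [1]. Our mixing matrix is an expander built from shears, in the manner of Margulis [11] and Gabber and Galil [4]. The half-sum of two circuits is formed as in the linear combination of unitaries [3]. Recursion on a fixed fraction of the variables recalls linear-size superconcentrators [13] and Spielman's codes [15]. The passage from powers of two to general $m$ follows the pattern of [7]. The new step is to use these tools to cancel the error of an approximate average exactly.

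## 3. Mathematical development.

### 3.1. Background, motivation, and outline.

Let $\mathbf 1$ denote the all-ones vector and $J$ the orthogonal projection onto its span, in whatever dimension is under discussion. A *row projection* is a matrix

$$T=I-\lambda aa^T,\qquad \|a\|=1,\quad 0<\lambda<2 .$$

We call $a$ its *normal*.

**Definition 1.** *An averaging sweep on $m$ variables is a sequence of row projections $T_1,\dots,T_L$ of $\mathbb R^m$ with $T_L\cdots T_1=J$. Its number of nonzeros is the total number of nonzero entries in its $L$ normals.*

Nonzero right-hand sides would give no advantage, since one can pass to the linear parts of the projections. Each factor lowers the rank by at most one, so $L\ge m-1$. Furthermore,
$$\|Ty\|^2=\|y\|^2-\lambda(2-\lambda)\langle a,y\rangle^2 .$$
Since $J\mathbf 1=\mathbf 1$, every normal of an averaging sweep is orthogonal to $\mathbf 1$. Every step therefore preserves the sum of the variables, and no step increases the norm. This excludes the usual procedure of accumulating the sum in one place and broadcasting it.

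**Definition 2.** *A move is a row projection with $\lambda=1$ whose normal is orthogonal to $\mathbf 1$ and has at most three nonzeros.*

Averaging two variables is a move. If $m$ is a power of two, then averaging along the edges of a hypercube gives an averaging sweep of $\frac12m\log_2m$ moves. We shall often use the following consequence of linearity:

$$\text{moves that take }u\text{ to }v\text{ also take }\alpha\mathbf 1+\beta u\text{ to }\alpha\mathbf 1+\beta v,\text{ for all }\alpha,\beta. \tag{2}$$

The plan of the construction is as follows. A quarter of the variables, called the reservoir, are brought to the exact mean recursively. The other variables are averaged approximately by a fixed matrix $G$. Meanwhile, the reservoir is used to compute a magnified copy of the error that $G$ leaves behind. This copy has enough norm to allow the error to be transferred entirely into the reservoir. A second recursive call then removes it.

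### 3.2. Moving a single vector.

**Lemma 1** (the reshaping lemma). *Let $k\ge3$ and $0\le\gamma<1$. Suppose that $u,v\in\mathbb R^k$ satisfy $Ju=Jv$ and $\|v-Jv\|\le\gamma\|u-Ju\|$. Then some sequence of at most $32k^2/(1-\gamma)$ moves takes $u$ to $v$. In particular, finitely many moves suffice whenever $u$ and $v$ have equal sums and $\|v\|<\|u\|$.*

*Proof.* By (2), we may assume that both sums are zero.

First let $k=3$. On the zero-sum plane, the moves are exactly the projections onto lines through the origin. If $v=0$, one move suffices. Otherwise let $\theta\le\pi$ be the angle from $u$ to $v$, and put $t=\lceil5/(1-\gamma)\rceil$. Project successively onto $t$ lines, each turned by $\theta/t$ from the current direction. The result points along $v$, and the length has been multiplied by
$$\cos^t(\theta/t)\ge1-\frac{\pi^2}{2t}\ge\gamma .$$
Projecting onto a line at angle $\phi$ and back multiplies the vector by $\cos^2\phi$, which can be any number in $[0,1]$. Thus $t+2\le8/(1-\gamma)$ moves suffice.

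For general $k$, put $\delta=1-(1-\gamma)/(2k)$, so that $\delta^{2k}\ge\gamma$. We prove by induction on $3\le i\le k$ that $16i/(1-\delta)$ moves suffice for zero-sum $u,v\in\mathbb R^i$ with $\|v\|\le\delta^{2i}\|u\|$. The case $i=3$ has been proved, and the case $i=k$ gives the lemma.

Let $i>3$. Choose three positions that include position $i$, a position of the largest entry $u_{\max}$, and a position of the smallest entry. Contract these three entries toward their own mean by the factor $\delta$. Every entry of $u$ is at least $-(i-1)u_{\max}$, so the largest entry becomes at least $(1-i(1-\delta))u_{\max}\ge0$. Similarly, the smallest entry remains nonpositive.

The rotations of the triple about the axis $(1,1,1)$ include its cyclic permutations. By continuity, some rotation therefore makes entry $i$ zero. Call the resulting vector $u'$. Then $\|u'\|\ge\delta\|u\|$, and the three-variable case takes $u$ to $u'$ in at most $8/(1-\delta)$ moves.

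Treat $v$ in the same way, but expand its triple by $1/\delta$. This gives $v'$ with $v'_i=0$ and $\|v'\|\le\|v\|/\delta$, and at most $8/(1-\delta)$ moves take $v'$ to $v$. Since $\|v'\|\le\delta^{2i-2}\|u'\|$, the induction hypothesis takes $u'$ to $v'$ within the first $i-1$ positions. □

**Lemma 2.** *For every fixed $u\in\mathbb R^k$, some sequence of at most $k-1$ moves takes $u$ to $Ju$.*

*Proof.* Assume that $u$ has sum zero. If it has exactly two nonzero entries, average them. If it has more, choose three nonzero entries that include both signs. Subtract their mean to view the triple in its zero-sum plane. As the line of projection turns from the direction of this vector to the perpendicular direction, all three entries travel continuously to their mean. One of them reaches zero on the way. Hence a single move reduces the number of nonzero entries, and the claim follows by induction. □

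The moves in these two lemmas depend on the vector. An averaging sweep has to treat all vectors at once.

### 3.3. Computing with row projections.

A *register* is an ordered pair of variables holding $(d,-d)$, and $d$ is its *content*. Interchanging the names of the two variables changes the sign of the content at no cost. With one further variable holding zero, two moves multiply the content by any prescribed number in $[0,1]$, as in the proof of Lemma 1. Let
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

**Lemma 3.** *Let $0<\gamma<1$. Given two registers and 17 further variables holding zero, a fixed sequence of $O(1/(1-\gamma))$ moves applies $\gamma H$ to the two contents and returns the 17 variables to zero.*

*Proof.* Put $\delta=\gamma^{1/5}$, so that $1-\delta\ge(1-\gamma)/5$. For an integer $1\le a\le9$, let $f_a,g_a\in\mathbb R^{10}$ be the normalized indicator vectors of the first $a$ and the last $10-a$ positions. Put $c_a=\sqrt{a/10}$ and $s_a=\sqrt{1-a/10}$. Then
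$$c_af_a+s_ag_a=\mathbf 1/\sqrt{10},$$
and $w_a=s_af_a-c_ag_a$ is a zero-sum unit vector.

Arrange 20 of the variables in two rows of ten, with the registers as the first and last columns. Let their contents be $d,e$. For integers $1\le a,b\le9$ and a sign $\epsilon$, define the operation $(a,b,\epsilon)$ by three steps.

1. Spread the first register over the first $a$ columns and the second over the remaining columns, so that the rows hold $\delta(df_a+eg_a)$ and its negative.
2. In each row, apply moves that take $w_a$ to $\epsilon\delta w_b$. By (2), the rows now hold $d'f_b+e'g_b$ and its negative, for some $d',e'$.
3. Collect the first $b$ columns into the first register, with content $\delta d'$. Collect the remaining columns into the second register, with content $\delta e'$. All other variables become zero.

Each step consists of two applications of Lemma 1 to fixed zero-sum vectors whose norms have ratio $\delta$. The 21st variable is included when fewer than three variables would otherwise be involved. The operation costs $O(1/(1-\delta))$ moves, and its action on the contents is the linear map
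$$(c_a,s_a)\mapsto\delta^2(c_b,s_b),\qquad (s_a,-c_a)\mapsto\epsilon\delta^3(s_b,-c_b).$$

First perform $(2,2,+)$, changing the sign of the second register before and after. This multiplies $(2,1)$ by $\delta^3$ and $(1,-2)$ by $\delta^2$. Then perform $(8,9,-)$, which acts by
$$(2,1)\mapsto\delta^2\frac{(3,1)}{\sqrt2},\qquad(1,-2)\mapsto\delta^3\frac{(-1,3)}{\sqrt2}.$$
On both vectors, the composition agrees with $\delta^5H=\gamma H$. □

The factor $\gamma$ is a loss, and reducing the loss takes more moves. The next definition accounts for this in a computation with many stages.

**Definition 3.** *A circuit acts on $R$ numbers in stages, with arbitrary permutations before, between, and after the stages. Stage $i$ applies $n_i\ge1$ gates to disjoint sets of numbers. A gate either applies $H$ to two numbers or erases one number, i.e., sets it to zero. The weight of the circuit is*
$$S=\sqrt R+\sum_i\sqrt{n_i}.$$
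*The circuit computes an $N\times N$ matrix $W$ if it takes $(z,0)$ to $(Wz,0)$ for all $z\in\mathbb R^N$. A family of matrices is light if it is computed by circuits of weight $O(\sqrt N)$.*

**Lemma 4.** *Suppose that a circuit of weight $S$ on $R$ numbers computes $W$. On $R$ registers and 17 further zero variables, a fixed sequence of $O(S^2)$ moves takes the contents $(z,0)$ to $(\frac12Wz,0)$, up to a fixed renaming of the registers. The 17 variables return to zero.*

*Proof.* Put $\gamma_i=1-\sqrt{n_i}/(2S)$ and $\theta_i=\gamma_1\cdots\gamma_i$, with $\theta_0=1$. Then $\theta_i\ge\frac12$. We maintain the following property: after stage $i$, each register holds the value prescribed by the circuit, multiplied by a factor in $[\theta_i,1]$ that does not depend on $z$.

Permutations are performed by renaming, and an erasure is one move. For an $H$ gate in stage $i$, first reduce the factors of its two inputs to $\theta_{i-1}$, using four moves. Then apply Lemma 3 with $\gamma_i$. The whole stage costs
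$$O\big(n_i/(1-\gamma_i)\big)=O(S\sqrt{n_i})$$
moves. At the end, $2R$ moves reduce all factors to $\frac12$. The total is $O(S^2)$. □

Permutation matrices are light. If $W_1$ and $W_2$ are light, then so are
$$W_1W_2,\qquad W_1^T,\qquad \tfrac12(W_1+W_2). \tag{3}$$
For the product, concatenate the circuits. For the transpose, reverse the circuit and finally erase the auxiliary numbers; both kinds of gate are symmetric. For the half-sum, use $H$ gates to turn $(z,0)$ into $(z,z)/\sqrt2$ and apply one circuit to each copy. Then apply $H$ gates again and erase the differences.

### 3.4. A mixing matrix whose error can be magnified.

We need an approximate averaging matrix $G$ for which a large multiple of $G-J$ is light. A bound on $\|G-J\|$ alone does not supply such a circuit, so we choose $G$ to have an explicit form in a wavelet basis. From now on, $q=2^{10}$.

**Lemma 5.** *For $N=q^n$, $n\ge1$, there are $N\times N$ matrices $G$ such that $G$ is a product of $O(N)$ moves and the family $16(G-J)$ is light.*

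*Proof.* Let $F$ be the field with $q$ elements, and identify $\mathbb R^N$ with the real functions on $F^n$. For $\epsilon\in\{0,1\}$, let
$$I_\epsilon=\{j:2\le j\le n,\ j\equiv\epsilon \pmod 2\}.$$
For $a\in F$, the *shear* $\sigma_{\epsilon,a}:F^n\to F^n$ adds $ax_{j-1}$ to $x_j$ for every $j\in I_\epsilon$ and leaves the other coordinates unchanged. Since $\sigma_{\epsilon,a}\sigma_{\epsilon,b}=\sigma_{\epsilon,a+b}$, the operator
$$P_\epsilon f=\frac1q\sum_{a\in F}f\circ\sigma_{\epsilon,a}$$
is an orthogonal projection. Let $Q$ be the operator that averages over $x_1$, and define
$$G=P_0QP_1 .$$

The additive group of $F$ is $(\mathbb Z/2)^{10}$. Hence each of $P_0,Q,P_1$ is a product of ten matrices $\frac12(I+\Sigma)$, where $\Sigma$ is the permutation matrix of an involution. Each such matrix consists of at most $N/2$ pairwise averages. Thus $G$ is a product of at most $15N$ moves, and $P_0,P_1$ are light by (3).

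Fix a nontrivial additive character $\chi:F\to\{\pm1\}$, and write $x_{>j}=(x_{j+1},\dots,x_n)$. Square brackets denote indicators. For $1\le j\le n$, $\xi\in F\setminus\{0\}$, and $w\in F^{n-j}$, put
$$h_{j,\xi,w}(x)=q^{-j/2}\chi(\xi x_j)\,[x_{>j}=w].$$
For fixed $j$, these functions are orthonormal. Each sums to zero over $x_j$, while those with larger index do not depend on $x_j$. There are $N-1$ of them, so they form an orthonormal basis of the zero-sum functions.

Let $E_\epsilon$ be the orthogonal projection onto the span of the $h_{j,\xi,w}$ with $j\in I_\epsilon$. Then $Q=J+E_0+E_1$. With $U_\epsilon=\sqrt q\,P_\epsilon E_\epsilon$ and $\sqrt q=32$, we obtain
$$16(G-J)=\tfrac12\big(U_0P_1+P_0U_1^T\big). \tag{4}$$
By (3), it remains to prove that $U_\epsilon^T$ is light.

Fix $\epsilon$. For $j\in I_\epsilon$, $\xi\ne0$, and $\eta\in F$, put
$$g_{j,\xi,\eta,w}(x)=q^{-j/2}\chi(\eta x_{j-1}+\xi x_j)\,[x_{>j}=w].$$
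The shear $\sigma_{\epsilon,a}$ leaves $x_{j+1}$ unchanged when $j<n$. It therefore acts on $x_{>j}$ by an involution $\tau_a$ that does not depend on $x_1,\dots,x_j$. Consequently,
$$U_\epsilon h_{j,\xi,w}=q^{-1/2}\sum_{a\in F}g_{j,\xi,a\xi,\tau_aw}\qquad(j\in I_\epsilon). \tag{5}$$
For fixed $j$ and $\xi\ne0$, the map $(a,w)\mapsto(a\xi,\tau_aw)$ is a bijection. Hence different sums in (5) have no term in common.

The matrix $\Phi=q^{-1/2}(\chi(\xi t))_{\xi,t\in F}$ equals $H^{\otimes10}$ up to the order of its rows and columns. It is computed in ten stages of $q/2$ gates. We compute $U_\epsilon^Tf$ in four steps.

1. *Expand $f$ in the basis $h$.* For $j=1,\dots,n$ in turn, and for all $w\in F^{n-j}$ in parallel, apply $\Phi$ to the $q$ numbers
$$q^{-(j-1)/2}\sum_{x:\ x_j=t,\ x_{>j}=w}f(x),\qquad t\in F.$$
For $j=1$ these are the entries of $f$. The outputs with $\xi\ne0$ are $\langle f,h_{j,\xi,w}\rangle$, and the outputs with $\xi=0$ are the inputs for the next level.

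2. *Obtain the numbers $\langle f,g_{j,\xi,\eta,w}\rangle$.* We have $g_{j,\xi,0,w}=h_{j,\xi,w}$, and for $\eta\neq0$,
$$g_{j,\xi,\eta,w}=q^{-1/2}\sum_{t\in F}\chi(\xi t)\,h_{j-1,\eta,(t,w)} .$$
It thus suffices to apply $\Phi$ to disjoint groups of coefficients on the levels $j-1$ with $j\in I_\epsilon$. The levels in $I_\epsilon$ are left intact.

3. *Form the sums in (5).* Apply $\Phi$ to each of the corresponding disjoint groups of $q$ numbers. Keep only the output with index zero, which is $\langle f,U_\epsilon h_{j,\xi,w}\rangle=\langle U_\epsilon^Tf,h_{j,\xi,w}\rangle$. Place it in the position of $h_{j,\xi,w}$, and erase all numbers that are not kept.

4. *Reverse step 1.* The result is $U_\epsilon^Tf$, because this vector lies in the range of $E_\epsilon$.

In steps 1 and 4, level $j$ has ten stages of $Nq^{1-j}/2$ gates. The square roots of these stage sizes sum to $O(\sqrt N)$. Steps 2 and 3 have a bounded number of stages, each with at most $N$ gates. Hence $U_\epsilon^T$ is light. □

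### 3.5. The linear-size averaging sweep.

By Lemmas 4 and 5, $O(N)$ moves apply $8(G-J)$ to the contents of $N$ registers, using $O(N)$ further variables that begin and end at zero. Fix a power of two $\kappa_0$ such that, for every $N=q^n$, at most $\kappa_0N$ variables are needed in all.

Let $m\ge8\kappa_0q$ be a power of two. Write $m=8\kappa N$, where $N=q^n$, $n\ge1$, and $\kappa$ is a power of two with $\kappa_0\le\kappa<q\kappa_0$. Divide the variables into $N$ *clusters*, indexed by $x\in F^n$. Each cluster has $6\kappa$ *main* variables, $\kappa$ *spare* variables, and $\kappa$ *work* variables. The *reservoir* consists of all spare and work variables, and its size is $m/4$.

The registers and auxiliary variables of Lemma 4 are placed among the $\kappa N$ work variables. In the following algorithm, $(\alpha;\beta;d)$ denotes the vector in $\mathbb R^{7\kappa+2}$ with value $\alpha$ on the main variables of a cluster, value $\beta$ on its spare variables, and content $d$ in one register.

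**Algorithm 1** (averaging by moves).

1. *Average each cluster by the hypercube scheme.*
2. *Average the reservoir recursively.*
3. *For each $x$, apply to the main and spare variables of cluster $x$, together with input register $x$, moves that take*
$$(1;0;0)\quad\text{to}\quad\big(\tfrac67;\tfrac67;\tfrac12\sqrt\kappa\big).$$
4. *For each of the $7\kappa$ main and spare positions, apply $G$ across the $N$ clusters. Apply $8(G-J)$ to the registers.*
5. *For each $x$, apply to the main and spare variables of cluster $x$, together with output register $x$, moves that take*
$$\big(\tfrac67;\tfrac67;4\sqrt\kappa\big)\quad\text{to}\quad(0;6;0).$$
6. *Average the reservoir recursively.*

For powers of two below $8\kappa_0q$, the hypercube scheme is used instead.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $m\ge1$, the $m\times m$ averaging matrix $J$ is a product of at most $Cm$ orthogonal projections onto hyperplanes whose equations have at most three nonzero coefficients.*

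*Proof.* We first check that steps 3 and 5 are possible. All four vectors in these steps have sum $6\kappa$. In step 3, the squared norm falls from $6\kappa$ to $(\frac{36}7+\frac12)\kappa$. In step 5, it falls from $(\frac{36}7+32)\kappa$ to $36\kappa$. Both decreases are strict, so Lemma 1 applies. Since $\kappa$ takes only finitely many values, the number of moves per cluster is bounded by an absolute constant.

Every move fixes $\mathbf 1$. To prove that the algorithm produces $J$, it therefore suffices to show that it annihilates every zero-sum input. We argue by induction on $m$.

After step 1, cluster $x$ has a constant value $z_x$, and $Jz=0$. The reservoir contains equally many variables from each cluster, so step 2 sets it to zero. After step 3, the main and spare variables of cluster $x$ hold $\frac67z_x$. The input registers hold $\frac12\sqrt\kappa\,z$, and all other work variables are zero.

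Put $y=Gz=(G-J)z$. After step 4, the variables on which step 5 acts for the index $x$ hold exactly
$$y_x\,\big(\tfrac67;\tfrac67;4\sqrt\kappa\big).$$
Step 5 therefore sets every main variable to zero. Moves preserve the total sum, so the reservoir now has sum zero, and step 6 annihilates it.

Let $M(m)$ be the number of moves. Steps 1, 3, 4, and 5 use $O(m)$ moves, so
$$M(m)\le2M(m/4)+O(m).$$
Hence $M(m)\le C_0m$ for all powers of two, with an absolute constant $C_0$.

Finally, let $m=2^k+m'$ with $0<m'<2^k$. Average the first $2^k$ variables as above, and the other $m'$ by induction. The resulting vector has the form $\alpha\mathbf 1+\beta u$, where $u$ is the indicator of the first group. By Lemma 2 and (2), fewer than $m$ further moves average it. Since $m<2\cdot2^k$, the total is at most
$$C_02^k+(C_0+2)m'+m\le(C_0+2)m .$$
We may take $C=C_0+2$. □

### 3.6. The trade-off between equations and nonzeros.

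For integers $m\ge2$ and $r\ge0$, let $\nu(m,r)$ be the least number of nonzeros in an averaging sweep with at most $m-1+r$ row projections. The next lemma replaces the orthogonality that is available when $r=0$.

**Lemma 6.** *Let $a_1,\dots,a_L$ be the normals of an averaging sweep with $L\le m-1+r$. There are a set $D$ of $m-1$ indices and positive semidefinite matrices $Y,Z$, each of rank and trace at most $r$, such that*
$$I-J=\sum_{k\in D}a_ka_k^T+Y-Z. \tag{6}$$

*Proof.* Let $V_k$ be the range of $T_k\cdots T_1$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Then $\Pi_0=I$ and $\Pi_L=J$. The dimension falls by at most one in each step. Let $D$ be the set of the $m-1$ steps in which it falls.

If $k\in D$, then $T_k$ has a nonzero null vector in $V_{k-1}$. Hence $\lambda_k=1$, $a_k\in V_{k-1}$, and $\Pi_{k-1}-\Pi_k=a_ka_k^T$.

If $k\notin D$, then $V_{k-1}$ and $V_k$ have equal dimension. Both contain $V_{k-1}\cap a_k^\perp$, with codimension at most one. Hence $\Pi_{k-1}-\Pi_k=uu^T-vv^T$ for some unit vectors $u,v$, possibly equal. There are at most $r$ such steps, and summation over $k$ gives (6). □

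**Theorem 2.** *There is an absolute constant $C'$ such that, for all $m\ge2$ and $r\ge0$,*
$$\frac m{27}\log_2\Big(2+\frac m{r+1}\Big)\ \le\ \nu(m,r)\ \le\ C'm\log_2\Big(2+\frac m{r+1}\Big).$$
*The lower bound allows arbitrary relaxation parameters in $(0,2)$. The upper bound is attained with all of them equal to $1$.*

*Proof.* We begin with the lower bound. The idea is to show that each dyadic scale of equation lengths, in a suitable range, accounts for order $m$ nonzeros.

Consider a sweep with at most $m-1+r$ projections. Let $\ell_k$ be the number of nonzeros of $a_k$, and write $\sum_k\ell_k=cm$. There are at least $m-1$ normals, each with at least two nonzeros, so $c\ge1$. Call a power of two $t$ *admissible* if
$$t\ge4\qquad\text{and}\qquad32ct^2(r+1)\le m. \tag{7}$$
We claim that every admissible $t$ satisfies
$$\sum_{k\in D}\min\big(t,\ell_k^2/t\big)\ge m/2. \tag{8}$$

Let $D_t=\{k\in D:\ell_k\le t\}$, and put $\rho=1+r+|D\setminus D_t|$. By (6),
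$$X:=I-\sum_{k\in D_t}a_ka_k^T=\Big(J+Y+\sum_{k\in D\setminus D_t}a_ka_k^T\Big)-Z .$$
The first expression shows that all eigenvalues of $X$ are at most $1$. The second shows that at most $\rho$ of them are positive, and that $X+Z$ is positive semidefinite. The positive and negative parts of $X=X_+-X_-$ therefore satisfy
$$\|X_+\|_F\le\sqrt\rho,\qquad\operatorname{tr}X_-\le r. \tag{9}$$

Let $B$ be the set of variables that occur in more than $4ct$ equations, so that $|B|\le m/(4t)$. Let $f$ be the indicator vector of the complement of $B$. Since $a_k\perp\mathbf 1$, the Cauchy–Schwarz inequality gives, for $k\in D_t$,
$$\langle a_k,f\rangle^2=\Big(\sum_{i\in B}a_{ki}\Big)^2\le t\sum_{i\in B}a_{ki}^2 .$$
Moreover, $\sum_{k\in D_t}a_{ki}^2=1-X_{ii}\le1+Z_{ii}$. Consequently,
$$f^TXf\ge m-|B|-t(|B|+r)\ge\tfrac{11}{16}m-tr. \tag{10}$$

Define a symmetric $0$–$1$ matrix $\Gamma$ as follows: $\Gamma_{ij}=1$ exactly when $i,j\notin B$ and either $i=j$ or some equation of $D_t$ contains both variables. Outside $B$, this pattern contains every nonzero of $X$. Hence $f^TXf=\operatorname{tr}(X\Gamma)$.

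The row sums of $\Gamma$ are at most $1+4ct(t-1)\le4ct^2$. Thus
$$\|\Gamma\|_2\le4ct^2,\qquad\|\Gamma\|_F^2\le m+\sum_{k\in D_t}\ell_k^2 .$$
By (9),
$$f^TXf\le\sqrt\rho\,\|\Gamma\|_F+4ct^2r. \tag{11}$$
Condition (7) gives $tr\le m/16$ and $4ct^2r\le m/8$. It follows from (10) and (11) that $\sqrt\rho\,\|\Gamma\|_F\ge m/2$. By the arithmetic–geometric mean inequality,
$$m\le t\rho+\frac{\|\Gamma\|_F^2}t\le t(r+1)+\frac mt+\sum_{k\in D}\min\big(t,\ell_k^2/t\big).$$
The first two terms on the right total at most $m/2$, which proves (8).

For fixed $\ell$, the sum of $\min(t,\ell^2/t)$ over all powers of two is at most $4\ell$. If there are $p$ admissible values of $t$, summing (8) gives $pm/2\le4cm$, so $p\le8c$. The value $t=2^{p+2}$ is not admissible, and therefore
$$\frac m{r+1}<32c\cdot4^{p+2}\le512c\cdot2^{16c}\le2^{26c}.$$
Thus $2+m/(r+1)\le2^{27c}$, which is the lower bound.

We turn to the upper bound. Suppose that a vector is constant on each of two disjoint sets $S_1,S_2$. A single projection, with normal proportional to $\mathbf 1_{S_1}/|S_1|-\mathbf 1_{S_2}/|S_2|$, averages it over their union. A balanced binary tree of such merges averages $K$ variables with $K-1$ projections and at most $K\lceil\log_2K\rceil$ nonzeros. Taking $K=m$ settles the case $r<3C$, where $C\ge1$ is the constant of Theorem 1.

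If $r\ge3C$, put $N=\min(m,\lfloor r/(3C)\rfloor)$ and $K=\lfloor m/N\rfloor$. Form $N$ groups of $K$ variables, and average each group by a tree. Next apply Theorem 1 to the $N$ group values, replacing each normal $a$ by $a\otimes\mathbf 1/\sqrt K$. This takes at most $CN$ projections with at most $3K$ nonzeros each. Fewer than $N$ variables are left over. If there are any, average them by Theorem 1 and finish with one merge.

The number of projections is at most
$$N(K-1)+2CN+1\le m+2CN\le m-1+r .$$
The number of nonzeros is at most $m\lceil\log_2K\rceil+(6C+1)m$. Since $K\le\max(1,6Cm/r)$, the upper bound follows. □

## 4. Consequences for CARP and discussion.

### 4.1. A superspace system of linear size.

Let the equations of $Ax=b$ be divided into blocks, and assume, as in [5], that $A$ has no zero column. Let $s_j$ be the number of blocks in which $x_j$ occurs. The superspace has $s=\sum_js_j$ variables, one for each copy. Denote by $\mu$ the total number of nonzeros in the blocks. If the blocks are disjoint, $\mu$ is the number of nonzeros of $A$.

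**Corollary 1.** *For every choice of blocks, a CARP iteration with one inner sweep per block is exactly one KACZ sweep through a list of equations in $\mathbb R^s$ with at most $(1+3C)\mu$ nonzeros. Each added equation has at most three nonzeros and relaxation parameter $1$. The list is consistent if and only if $Ax=b$ is consistent.*

*Proof.* As in [5], write the equations of each block in that block's private variables. For each $j$, append the equations of Theorem 1 on the $s_j$ copies of $x_j$. A sweep through this list performs the block sweeps and then the component averages. Every copy occurs in some block equation, so $s\le\mu$, and the appended equations have at most $3C\mu$ nonzeros.

Equal copies satisfy the appended equations. Conversely, a solution of these equations is fixed by their sweep, so its copies are equal. This proves the statement about consistency. □

For example, suppose that $A$ has $m$ rows, $O(m)$ nonzeros, and one full column, and that each equation is a block, as in CARP1 [5, sec. 3.3]. The equations (1) give a superspace system with $\Theta(m^2)$ nonzeros, whereas Corollary 1 gives $\Theta(m)$. For domain decompositions with bounded $s_j$, both constructions have linear size.

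The construction of [5] adds exactly $\sum_j(s_j-1)$ equations, so a square system with disjoint blocks remains square. In general, this property cannot be kept together with linear size, even if an added equation may involve copies of several variables. With this number of projections, the proof of Lemma 6 gives (6) with $Y=Z=0$ and with $J$ replaced by the component-averaging matrix. Any two copies of $x_j$ must then have coefficients of opposite signs in some added equation. By Hansel's lemma [6], complete bipartite graphs that cover the edges of the complete graph on $s_j$ vertices have at least $s_j\log_2s_j$ vertices in total. Hence the added equations have at least $\sum_js_j\log_2s_j$ nonzeros.

### 4.2. Why three variables are needed.

A row projection on two variables that fixes $\mathbf 1$ is a step of the type studied in [7], with $t=1-\lambda/2$. At least $\frac12m\log_2m$ such steps are needed. Theorem 1 therefore fails for two-variable equations, even with relaxation.

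A third variable allows the step matrix to have negative entries, and a standard entropy argument shows that these are essential. Suppose that each step is a nonnegative doubly stochastic matrix acting on $k\ge2$ variables. For the product $P$ of the steps performed so far, consider $-\sum_{i,j}P_{ij}\log P_{ij}$. This quantity must rise from $0$ to $m\log m$.

A step preserves the mass $w_j$ of column $j$ in the $k$ affected rows. It raises the entropy of that column by at most $w_j\log k$, and $\sum_jw_j=k$. At least $m\log m/(k\log k)$ steps are therefore required.

## 5. Conclusions and further research.

The number of nonzeros in the averaging lemma can be reduced from quadratic to linear, with at most three variables in each equation and with no additional variables. Theorem 2 gives the optimal order of the number of nonzeros for every permitted number of equations. In particular, the reduction of CARP to KACZ can always be made to preserve sparsity up to a constant factor.

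The constant $C$ produced by the proof is very large, and we have not tried to optimize it. The construction leaves the iterates of CARP unchanged, and an implementation should continue to compute averages directly. It would be interesting to know the best asymptotic constant in Theorem 1, and the least $m$ for which three-variable projections use fewer nonzeros than a binary tree.

Two further questions remain open here. The first is whether a linear-size sweep can be arranged in $O(\log m)$ parallel rounds of disjoint moves. The second concerns weighted averages: is every rank-one orthogonal projection of $\mathbb R^m$ a product of $O(m)$ three-variable row projections, with a constant independent of the weights?
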